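# Two Stage Validity of Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalized log likelihood is usually shown to be a codelength by comparing it with a two stage code, which names a distribution from a countable list and then encodes the data as i.i.d. from it. We prove that this method loses only a constant factor, whatever the model. For every memoryless model on a countable alphabet and every penalty satisfying Kraft's inequality, the penalty $C(pen+1)$ arises from a two stage code, where $C$ is an absolute constant. In particular, two stage codes and Bayes mixtures attain the minimax regret of every memoryless class up to absolute constants. We also show that the list must be allowed to leave the model and that $C$ cannot be one.

## I. Introduction

The MDL principle reads a penalized log likelihood as the length of a description of the data. Let $\{p_\theta:\theta\in\Theta\}$ be distributions on a countable alphabet $\mathcal X$. For $Z=(z_1,\dots,z_n)$ write $P_\theta(Z)=\prod_i p_\theta(z_i)$. A penalty is *codelength valid* if it satisfies Kraft's inequality,
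$$\sum_Z\sup_\theta P_\theta(Z)e^{-pen(\theta)}\le1. \tag{1}$$

Barron, Huang, Li and Luo [2] and Chatterjee and Barron [1] establish validity by constructing a countable list $\mathcal Q$ and lengths $L$, with $\sum_{q\in\mathcal Q}e^{-L(q)}\le1$, such that for every $Z$
$$\inf_\theta\{-\log P_\theta(Z)+pen(\theta)\}\ \ge\ \min_{q\in\mathcal Q}\{-\log Q(Z)+L(q)\}. \tag{2}$$
Here $Q(Z)=\prod_iq(z_i)$. The right side is a two stage codelength of the kind studied in [3], so (2) implies (1). These works find a suitable list separately for each model and penalty. They leave open whether (2) captures all valid penalties or only some special ones.

In [1], [2] the list is a subset of the model. We call a penalty *two stage valid* if (2) holds for some countable list of distributions on $\mathcal X$, inside the model or not. The second stage must still be memoryless, since otherwise a list with one entry would always do. Our main result is that, for an absolute constant $C$,
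$$pen\ \text{ is codelength valid}\quad\Longrightarrow\quad C(pen+1)\ \text{ is two stage valid}.$$
There is no assumption on the model, the penalty, the size of the alphabet or the sample size.

Constant penalties are already of interest. Put
$$S_n=\sum_Z\sup_\theta P_\theta(Z),\qquad R_n=\log S_n .$$
The smallest constant satisfying (1) is $R_n$, the minimax regret of Shtarkov [4]. The infimum $R_n^{(2)}$ of the constants satisfying (2) is the minimax regret of two stage codes. We obtain
$$R_n\le R_n^{(2)}\le C(R_n+1). \tag{3}$$

Such comparisons are known for smooth families of fixed dimension as $n\to\infty$, where they are much more precise; see [5]. For curved families, Takeuchi and Barron [6] enlarge the model to obtain asymptotically minimax Bayes mixtures, and [7] uses this enlargement in two stage codes. For large classes, [8]–[11] bound the regret by covering numbers of supremum type, and these bounds need not be tight for a given class. Grünwald and Mehta [12] bound Shtarkov integrals by Rademacher complexities. Mourtada [13] determines $R_n$ up to constants for Gaussian location models. We know of no earlier comparison like (3) that holds for every memoryless class.

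Sections II and III prove the result. Section IV shows that both the enlargement of the list and the constant factor are necessary.

**Remark I.1.** We use two deep results without proof: the Bernoulli theorem of Bednorz and Latała [14] and Talagrand's majorizing measure theorem [15]. We also adapt several known arguments.

- Lemma II.1 is a one sided form of the contraction principle.
- Lemma II.2 is a multiset version of the theorem of Park and Pham [16]. Its proof follows the threshold argument of Bednorz, Martynek and Meller [17]. Section III-C also uses the minimal fragment idea of those papers.
- The averaging in Lemma II.3 and the truncated chaining after it follow Bednorz and Martynek [18] and [15]. The functional we use is of rate distortion type, as in [19].

The decomposition theorem of [18] does not apply directly, because it needs a two sided bound on an empirical process. Kraft's inequality controls only upward fluctuations of the likelihood.

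## II. Validity for bounded log likelihood ratios

In this section $\mathcal X$ is finite. The letter $C$ denotes absolute constants that may change from line to line.

### A. Poisson notation

An *intensity* is a vector $\nu\ge0$ on $\mathcal X$, and a *multiset* is an integer valued intensity. We write $\langle N,f\rangle=\sum_xN(x)f(x)$ and $|N|=\langle N,1\rangle$. The symbols $\nu^N$, $N!$ and $\binom NT$ denote products over $x$. The Poisson law with intensity $\nu$ is
$$\mathrm{Po}_\nu(N)=e^{s_\nu(N)}/N!,\qquad s_\nu(N)=\langle N,\log\nu\rangle-|\nu| .$$
Fix a strictly positive intensity $\mu$, and let $\Pi\sim\mathrm{Po}_\mu$.

A *dictionary* is a countable list of pairs $(\nu,w)$ with $w\ge0$ and finite *mass* $\sum w$. Its *gain* is
$$G(N)=\max_{(\nu,w)}\{s_\nu(N)+\log w\}-s_\mu(N).$$
The series $\sum w\,\mathrm{Po}_\nu(N)/\mathrm{Po}_\mu(N)$ converges and dominates $e^{G(N)}$. So the maximum is attained, and $\mathbb Ee^{G(\Pi)}$ is at most the mass.

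We use three elementary relations. The first two are
$$\mathrm{Po}_\nu(W)\,\frac{\nu^T}{T!}=\mathrm{Po}_\nu(W+T)\binom{W+T}{T}, \tag{4}$$
$$s_{\mu e^h}(N)-s_\mu(N)=\langle N-\mu,h\rangle-\langle\mu,e^h-1-h\rangle. \tag{5}$$
For multisets $T\le N$ and $t>0$, the inequality $T^T\ge T!$ gives
$$s_{\nu+T}(N)+\log\frac{(t\mu)^T}{T!}\ \ge\ s_\nu(N-T)+\langle T,\log\mu\rangle+(\log t-1)|T|. \tag{6}$$
These correspond to two kinds of codeword. In (5) the first stage tilts $\mu$. In (6) it lists some of the observations and places atoms on them.

### B. Two lemmas on Poisson suprema

**Lemma II.1.** *Let $(u_\theta)$ be a finite family of functions, and let $g$ be nondecreasing and 1-Lipschitz. Then*
$$\mathbb E\max_\theta\langle\Pi-\mu,g\circ u_\theta\rangle\le\mathbb E\max_\theta\langle\Pi-\mu,u_\theta\rangle .$$

*Proof.* The coordinates of $\Pi$ are independent, so we may remove $g$ from one coordinate at a time. It suffices to show, for a centered variable $\xi$ and reals $c_\theta,v_\theta$, that
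$$\mathbb E\max_\theta(c_\theta+\xi g(v_\theta))\le\mathbb E\max_\theta(c_\theta+\xi v_\theta).$$

Let $\theta(\xi)$ be the first maximizer on the left. Suppose $\xi<\xi'$ and $\theta(\xi)\ne\theta(\xi')$. Adding the two optimality inequalities gives $g(v_{\theta(\xi')})\ge g(v_{\theta(\xi)})$. Equality would make both indices maximizers at both points, so the inequality is strict.

Thus $v_{\theta(\xi)}$ is nondecreasing in $\xi$, and so is $v_{\theta(\xi)}-g(v_{\theta(\xi)})$. The latter therefore has nonnegative covariance with $\xi$. Using $\theta(\xi)$ on the right side finishes the proof. ∎

**Lemma II.2.** *Let $\Psi$ be a finite set of nonnegative functions and $f(N)=\max_{\psi\in\Psi}\langle N,\psi\rangle$. Let $t\ge1$ and $h=\lceil20t\rceil\,\mathbb Ef(\Pi)$. There is a family $\mathcal T$ of multisets with*
$$\sum_{T\in\mathcal T}(t\mu)^T/T!\le2$$
*such that every multiset $N$ contains some $T\in\mathcal T$ with $f(N-T)\le4h$.*

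*Proof.* Let $W\sim\mathrm{Po}_{20t\mu}$. Since $f$ is monotone and subadditive, $\mathbb Ef(W)\le h$. Call $W$ *low* if $f(W)\le2h$, which has probability at least $1/2$. Call $N$ *high* if $f(N)>4h$, and fix $\psi_N$ attaining $f(N)$.

For $W$ low and $N$ high, consider
$$\epsilon\mapsto\langle W-\tfrac12N,\ \min(\psi_N,\epsilon)\rangle .$$
This function is continuous, piecewise linear, zero at $0$, and negative for large $\epsilon$. Let $\epsilon(N,W)$ be its largest zero, and put
$$Y(N,W)=N\,1\{\psi_N>\epsilon(N,W)\},\qquad T(N,W)=(Y(N,W)-W)_+ .$$
The right derivative at $\epsilon(N,W)$ is negative, which gives $|T(N,W)|>|Y(N,W)|/2$. In particular $0\ne T(N,W)\le N$. Let $\mathcal G(W)$ consist of the minimal elements of $\{T(N,W):N\text{ high}\}$. Every high $N$ contains a member of $\mathcal G(W)$.

Fix a multiset $V$ and an integer $k\ge1$. Consider all pairs $(W,T)$ with $W$ low, $T\in\mathcal G(W)$, $|T|=k$ and $W+T=V$. We claim that
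$$\sum_{(W,T)}\binom VT\le4^k. \tag{7}$$

Take one such pair $(W_0,T_0)$, with $T_0=T(N_0,W_0)$. Let $\epsilon_0$ and $Y_0$ be its threshold and top part, so that $Y_0\le V$ and $|Y_0|<2k$. The function $\min(\psi_{N_0},\epsilon_0)$ equals its upper bound $\epsilon_0$ on the support of $T_0$. So for any of the pairs $(W,T)$, its sum against $W=V-T$ is at least its sum against $W_0=V-T_0$. Hence $\epsilon(N_0,W)\ge\epsilon_0$, and
$$T(N_0,W)\le(Y_0-W)_+\le V-W=T .$$
Minimality of $T$ forces equality throughout. Thus $V=Y_0$ on the support of $T$, and $\binom VT=\binom{Y_0}T$. Summing over $T\le Y_0$ proves (7).

By (4) and (7),
$$\mathbb E\Big[1\{W\text{ low}\}\sum_{T\in\mathcal G(W)}\frac{(t\mu)^T}{T!}\Big]\le\sum_{k\ge1}\Big(\frac4{20}\Big)^k=\frac14 .$$
So for some low $W$ the inner sum is at most $1/2$. Let $\mathcal T$ consist of all finite sums of members of this $\mathcal G(W)$, including $0$. Since $(T+T')!\ge T!\,T'!$, its total weight is at most $\sum_{i\ge0}2^{-i}=2$. Given $N$, remove members of $\mathcal G(W)$ until what remains is not high. ∎

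### C. A majorizing measure

For the rest of this section, $\Phi$ is a finite set of functions containing $0$, and $B\ge1$. We assume
$$|\varphi|\le2\ \text{ and }\ \langle\mu,\varphi^2\rangle\le B\ \text{ for all }\varphi\in\Phi,\qquad \mathbb E\max_{\varphi\in\Phi}\langle\Pi-\mu,\varphi\rangle\le B. \tag{8}$$
Put $a_j=2^{-j-3}$ for $j\ge0$, so that $\sum_j a_j=1/4$. For a probability $m$ on $\Phi$ define
$$D_j(\varphi,\varphi')=\Big\langle\mu,\min\Big(1,\frac{(\varphi-\varphi')^2}{a_j^2}\Big)\Big\rangle,\qquad I_j(\varphi,m)=-\log\sum_{\varphi'}m(\varphi')e^{-D_j(\varphi,\varphi')} .$$
Each $\sqrt{D_j}$ is a metric, and $D_j\le D_{j+1}$.

We use the following combination of [14, Theorem 1.1] with the majorizing measure theorem [15].

**Bernoulli decomposition.** *Let $(v_\theta)$ be a finite family of vectors and $\beta=\mathbb E\max_\theta\sum_i\varepsilon_iv_{\theta,i}$, with independent uniform signs $\varepsilon_i$. One can write $v_\theta=x_\theta+y_\theta$ and find partitions $\mathcal A_k$, $k\ge0$, of the index set, with $|\mathcal A_k|\le2^{2^k}$, such that for all $\theta$*
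$$\|x_\theta\|_1\le C\beta,\qquad\sum_{k\ge0}2^{k/2}\Delta_k(\theta)\le C\beta .$$
*Here $\Delta_k(\theta)$ is the Euclidean diameter of the set of vectors $y_{\theta'}$ with $\theta'$ in the cell $A_k(\theta)\in\mathcal A_k$ containing $\theta$.*

**Lemma II.3.** *Under (8), there is a probability $m$ on $\Phi$ with $\sum_ja_jI_j(\varphi,m)\le CB$ for every $\varphi\in\Phi$.*

*Proof.* The sum is continuous and convex in $m$. By the minimax theorem, it suffices to prove for every probability $\sigma$ on $\Phi$ that
$$\sum_\varphi\sigma(\varphi)\sum_ja_jI_j(\varphi,\sigma)\le CB. \tag{9}$$

*Step 1: a Bernoulli process.* Let $\omega\sim\mathrm{Po}_{2\mu}$, and give its points $z_i$ independent uniform signs $\varepsilon_i$. The points with positive sign form a copy of $\Pi$, and
$$\sum_i\varepsilon_i\varphi(z_i)=2\langle\Pi-\mu,\varphi\rangle-\langle\omega-2\mu,\varphi\rangle .$$
Let $\Phi(\omega)=\{\varphi:\langle\omega-2\mu,\varphi\rangle\ge-2B\}$. This set contains $0$. By Chebyshev's inequality it contains each fixed $\varphi$ with probability at least $1/2$. The last display and (8) show that
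$$\beta(\omega)=\mathbb E_\varepsilon\max_{\varphi\in\Phi(\omega)}\sum_i\varepsilon_i\varphi(z_i)\quad\text{satisfies}\quad\mathbb E\beta(\omega)\le4B .$$

*Step 2: a bound for fixed $\omega$.* Define $D_j^\omega$ and $I_j^\omega$ as above, with $\omega$ in place of $\mu$. Apply the Bernoulli decomposition to the vectors $(\varphi(z_i))_i$ for $\varphi\in\Phi(\omega)$. For each such $\varphi$ and each $j$, let
$$k_j=\min\{k:\Delta_k(\varphi)\le a_j2^{k/2}\},\qquad l_j=\Big\lceil\sum_i\min(1,x_{\varphi,i}^2/a_j^2)\Big\rceil .$$
If $k_j=k\ge1$, then $a_j<2^{-(k-1)/2}\Delta_{k-1}(\varphi)$. Also $\sum_ja_j\min(1,x^2/a_j^2)\le4|x|$ for every real $x$. Summing geometric series gives
$$\sum_ja_j(2^{k_j}+l_j)\le C(\beta(\omega)+1). \tag{10}$$

At level $j$, give $\varphi$ the label $(k_j,A_{k_j}(\varphi),l_j)$. Two functions with the same label $(k,A,l)$ satisfy $D_j^\omega\le3(2^k+2l)$. If the functions with this label have $\sigma$-mass $\tau$, each of them therefore has
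$$I_j^\omega(\varphi,\sigma)\le3(2^k+2l)+\log(1/\tau).$$
Use $\tau\log(1/\tau)\le\tau\ell+e^{-\ell}$ with $\ell=2^{k+1}+l+1$. The numbers $e^{-\ell}$ sum to at most one over all labels. Together with (10), this yields
$$\sum_{\varphi\in\Phi(\omega)}\sigma(\varphi)\sum_ja_jI_j^\omega(\varphi,\sigma)\le C(\beta(\omega)+1). \tag{11}$$

*Step 3: averaging.* For $0\le g\le1$ we have
$$\mathbb Ee^{-\langle\omega,g\rangle}=e^{-2\langle\mu,1-e^{-g}\rangle}\le e^{-\langle\mu,g\rangle}.$$
Hence $\mathbb Ee^{-I_j^\omega(\varphi,\sigma)}\le e^{-I_j(\varphi,\sigma)}$. Apply Jensen's inequality conditionally on the event $\varphi\in\Phi(\omega)$. As $I_j^\omega\ge0$, we get
$$\mathbb E\big[I_j^\omega(\varphi,\sigma)\,1\{\varphi\in\Phi(\omega)\}\big]\ge\tfrac12\big(I_j(\varphi,\sigma)-\log2\big).$$
Taking expectations in (11) now proves (9). ∎

### D. The dictionary

We turn $m$ into codewords. The aim is a dictionary whose gain pays for $\langle N-\mu,\varphi\rangle$ at every $N$, however atypical.

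*Approximations.* From now on put $k_j(\varphi)=\lfloor I_j(\varphi,m)\rfloor+1$, so that $\sum_ja_jk_j(\varphi)\le CB$. If $k_j(\varphi)=k$, the ball $\{\varphi':D_j(\varphi,\varphi')\le k+1\}$ has $m$-mass at least $e^{-k}-e^{-k-1}\ge e^{-k-1}$.

Among the functions with $k_j=k$, choose a maximal set with pairwise $D_j>4(k+1)$. The balls around its members are disjoint, so it has at most $e^{k+1}$ members. Thus each $\varphi$ has an approximation $\varphi^j$ from such a set, with
$$D_j(\varphi,\varphi^j)\le8k_j(\varphi).$$
Give $\varphi^j$ the weight $e^{-3k_j(\varphi)}$. At each level $j$, the weights of the distinct approximations sum to at most $\sum_{k\ge1}e^{1-2k}\le1/2$.

*Decomposition.* Define
$$\delta_j(x)=\big(\varphi^{j+1}(x)-\varphi^j(x)\big)\,1\{|\varphi^{i+1}(x)-\varphi^i(x)|\le a_i\text{ for all }i\le j\},$$
$$\rho=\varphi-\varphi^0-\sum_j\delta_j .$$
The function $\delta_j$ is determined by $(\varphi^0,\dots,\varphi^{j+1})$. It satisfies $|\delta_j|\le a_j$ and $\langle\mu,\delta_j^2\rangle\le16a_j^2(k_j+k_{j+1})$.

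To bound $\rho(x)$, let $i$ be the first index with $|\varphi(x)-\varphi^i(x)|>a_i/2$.

- If there is no such index, no increment is truncated and $\rho(x)=0$.
- If $i\ge1$, the increments $\delta_0(x),\dots,\delta_{i-2}(x)$ are not truncated. Hence $|\rho(x)|\le a_{i-1}/2+\sum_{j\ge i-1}a_j=5a_i$.
- If $i=0$, then $|\rho(x)|\le5=40a_0$.

The set where $|\varphi-\varphi^i|>a_i/2$ has $\mu$-mass at most $32k_i$. Therefore
$$|\rho|\le5,\qquad\langle\mu,|\rho|\rangle\le CB. \tag{12}$$

*Tilted codewords.* Form a dictionary containing:

- $\mu$, with weight $1$;
- $\mu e^{\pm4\varphi^0}$, with weight $e^{-3k_0}$, for each distinct $\varphi^0$;
- $\mu e^{\pm\delta_j/a_j}$, with weight $\exp(-3\sum_{i\le j+1}k_i)$, for each $j$ and each distinct string $(\varphi^0,\dots,\varphi^{j+1})$.

Its mass is at most $3$. Let $G_1\ge0$ be its gain. By (5),
$$|\langle N-\mu,\varphi^0\rangle|\le\tfrac14G_1(N)+CB,\qquad|\langle N-\mu,\delta_j\rangle|\le a_j\Big(G_1(N)+C\sum_{i\le j+1}k_i\Big).$$
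Since $\sum_ja_j\sum_{i\le j+1}k_i\le4\sum_ia_ik_i$, we obtain for all $N$ and $\varphi$
$$|\langle N-\mu,\varphi-\rho\rangle|\le\tfrac12G_1(N)+CB. \tag{13}$$

*Codewords with atoms.* We have $\mathbb EG_1(\Pi)\le\log3$. So (8) and (13) give $\mathbb E\max_\varphi\langle\Pi-\mu,\rho\rangle\le CB$. By Lemma II.1 the same bound holds for the positive parts $\rho_+$. With (12), this gives
$$\mathbb E\max_\varphi\langle\Pi,\rho_+\rangle\le CB .$$

Apply Lemma II.2 to the functions $\rho_+$, with $t=e^{11}$. Form a second dictionary from the intensities $\mu+T$, $T\in\mathcal T$, with weights $(t\mu)^T/T!$. Its mass is at most $2$. Let $G_2$ be its gain. Given $N$, the multiset $T$ supplied by the lemma satisfies $G_2(N)\ge10|T|$, by (6). Hence
$$\langle N,\rho_+\rangle\le CB+5|T|\le CB+\tfrac12G_2(N). \tag{14}$$

Combining (12), (13) and (14) gives $\langle N-\mu,\varphi\rangle\le\max(G_1(N),G_2(N))+CB$. Taking the union of the two dictionaries, we have proved the following.

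**Theorem II.1.** *Under (8), there is a dictionary of mass at most $5$ whose gain satisfies*
$$G(N)\ge\langle N-\mu,\varphi\rangle-CB$$
*for every multiset $N$ and every $\varphi\in\Phi$.*

## III. Validity of a general penalty

We first prove (3) for a finite alphabet and a finite class $\mathcal P$. Put $K=R_n+1$. It suffices to find a dictionary of mass at most $e^{CK}$, with nonzero intensities, such that
$$\max_{(\nu,w)}\{s_\nu(N)+\log w\}\ge s_{np}(N)-CK\qquad\text{whenever }p\in\mathcal P,\ |N|=n. \tag{15}$$
Indeed, when $|N|=n$, rescaling $\nu$ to total mass $n$ can only increase $s_\nu(N)$. So $q=\nu/|\nu|$ and $L=\log(\text{mass}/w)$ define a two stage code with regret at most $CK$.

If $K>n$, take for each $N$ with $|N|=n$ the pair $\nu=N$, $w=\max_p(np)^N/N!$. The mass is $(n^n/n!)S_n\le e^{2K}$, and (15) follows from $N^N\ge N!$. We may therefore assume $K\le n$.

### A. Localization

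The sequence $S_i$ is nondecreasing and submultiplicative, so $S_i\le e^{K(1+i/n)}$. If $M$ is Poisson with mean $tn$ and $\eta\ge0$, it follows that
$$\mathbb E(1+\eta)^MS_M\le\exp(K+2tK+3tn\eta). \tag{16}$$

Let $H^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Nonnegative numbers satisfy $\max_jc_j\ge\sum_jc_j-\sum_{i<j}\sqrt{c_ic_j}$. So any $J$ members of $\mathcal P$ satisfy
$$S_n\ge J-\sum_{i<j}e^{-nH^2(p_i,p_j)/2}. \tag{17}$$
Take $J=\lfloor2e^K\rfloor+1\le e^{3K}$. If all pairs had $nH^2>6K$, then (17) would give $S_n>J/2>e^K$. Hence $\mathcal P$ is covered by at most $2e^K$ balls of the form $nH^2\le6K$.

We may take the union of the dictionaries for the separate balls, so it is enough to treat one ball. Move its center slightly to a strictly positive distribution $p_0$. With $\mu=np_0$ and $r_p=p/p_0$, every $p$ in the ball satisfies
$$\langle\mu,(\sqrt{r_p}-1)^2\rangle\le7K,\qquad\langle\mu,r_p-1\rangle=0. \tag{18}$$
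Maxima over $p$ below refer to this ball. We split the log likelihood ratio as
$$\log r_p\le\varphi_p+\log b_p,\qquad\varphi_p=2\log\frac{1+\min(r_p,4)}2,\qquad b_p=\max(1,r_p/4). \tag{19}$$

### B. The bounded part

Put $u_p=\log\frac{1+r_p}2$. As functions of $r_p\in[0,\infty)$, each of
$$\tfrac12(r_p-1)-u_p,\qquad\varphi_p^2,\qquad\varphi_p-(r_p-1)$$
is at most $C(\sqrt{r_p}-1)^2$. By (18),
$$-\langle\mu,u_p\rangle\le CK,\qquad\langle\mu,\varphi_p^2\rangle\le CK,\qquad\langle\mu,\varphi_p\rangle\le CK. \tag{20}$$

The likelihood ratio of $\mathrm{Po}_{(\mu+np)/2}$ to $\mathrm{Po}_\mu$ is $e^{\langle N,u_p\rangle}$. The former law is the convolution of $\mathrm{Po}_{\mu/2}$ and $\mathrm{Po}_{np/2}$. Therefore, by (16) with $t=1/2$ and $\eta=0$,
$$\mathbb E\max_pe^{\langle\Pi,u_p\rangle}\le\sum_N\max_p\mathrm{Po}_{np/2}(N)\le e^{2K}.$$

Jensen's inequality and (20) give $\mathbb E\max\langle\Pi-\mu,u\rangle\le CK$, where the maximum is over $0$ and all the $u_p$. Apply Lemma II.1 with $g(u)=\min(u,\log\frac52)$, noting that $\varphi_p=2g(u_p)$. This shows that $\Phi=\{0\}\cup\{\varphi_p\}$ satisfies (8) with $B=CK$.

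Let $\mathcal D$ be the dictionary of Theorem II.1, and let $G$ be its gain. By (20),
$$G(N)\ge\langle N,\varphi_p\rangle-CK\qquad\text{for all multisets }N\text{ and all }p. \tag{21}$$

### C. The unbounded part

Put $F(N)=\max_pb_p^N$. We must recover $\log F(N)$ with coefficient exactly one, since it can be arbitrarily larger than $K$.

Let $\eta=7K/n$. We claim that for any weights $c_p\ge0$,
$$\sum_x\max_pc_p\max\big(p_0(x),p(x)/2\big)\le(1+\eta)\sum_x\max_pc_p\,p(x). \tag{22}$$
Let $c_*$ be the largest weight, attained at $p_*$, and let $\gamma(x)=\max_pc_pp(x)$. Then $\gamma\ge c_*p_*$ and $|\gamma|\ge c_*$. The left side of (22) equals
$$\sum_x\max(c_*p_0,\gamma/2)\le c_*+\tfrac12(|\gamma|-c_*)+c_*\sum_x(p_*/2-p_0)_+ .$$
The last sum is at most $\eta$, by (18) and the inequality $(r/2-1)_+\le(\sqrt r-1)^2$. This proves (22).

Apply (22) to $i$ observations, one at a time, absorbing the other observations into the weights. Under i.i.d. sampling from $p_0$, this bounds the expectation of $\max_p\prod_{l\le i}\max(1,r_p(z_l)/2)$ by $(1+\eta)^iS_i$. Now take $t=e^3$ and $W\sim\mathrm{Po}_{t\mu}$. By (16),
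$$\mathbb E\max_p\,\max(1,r_p/2)^W\le e^{CK}. \tag{23}$$

For each multiset $V$, fix a member $p[V]$ attaining $F(V)$. Let $\mathcal T(W)$ consist of the multisets $T$ supported on $\{r_{p[W+T]}>4\}$. By (4),
$$\mathbb E\sum_{T\in\mathcal T(W)}\frac{(t\mu)^T}{T!}F(W+T)=\mathbb E\Big[F(W)\,2^{\langle W,\,1\{r_{p[W]}>4\}\rangle}\Big].$$
Since $2b_p=r_p/2$ on $\{r_p>4\}$, and $b_p=1$ elsewhere, the right side is at most the left side of (23). We can therefore fix a multiset $W$ with
$$\sum_{T\in\mathcal T(W)}\frac{(t\mu)^T}{T!}F(W+T)\le e^{CK}. \tag{24}$$

Given $N$, choose a minimal $T\le N$ with $F(W+T)=F(W+N)$. Removing any point $x$ from $T$ strictly lowers $F(W+T)$, which forces $b_{p[W+T]}(x)>1$. Thus
$$T\in\mathcal T(W),\qquad F(W+T)\ge F(N). \tag{25}$$

### D. The code

The dictionary for the ball consists of the pairs
$$\Big(\nu+T,\ \ w\,\frac{(t\mu)^T}{T!}F(W+T)\Big),\qquad(\nu,w)\in\mathcal D,\quad T\in\mathcal T(W).$$
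Its mass is at most $e^{CK}$, by (24).

Given $N$, take $T$ as in (25), and take $(\nu,w)$ attaining $G(N-T)$. By (6), the quantity $s_{\nu+T}(N)$ plus the log weight is at least
$$s_\mu(N)+G(N-T)+2|T|+\log F(N).$$
By (21), the bound $\varphi_p\le2$, and (19), this is at least
$$s_\mu(N)+\langle N,\varphi_p+\log b_p\rangle-CK\ \ge\ s_{np}(N)-CK .$$
This proves (15), and hence (3) in the finite case.

Now let $\mathcal X$ be countable and $\mathcal P$ arbitrary, with $R_n<\infty$. Enumerate the sequences $Z$, and for each choose a member attaining at least half of $\sup_pP(Z)$. At stage $i$, keep the first $i$ chosen members, and merge into one symbol all symbols absent from the first $i$ sequences. Neither operation increases $S_n$. The finite case gives a code $(q_k^i,L_k^i)_{k\ge1}$, which we order so that $e^{-L_k^i}\le1/k$.

Pass to a subsequence along which every $e^{-L^i_k}$ and every $q_k^i(x)$ converges. For a fixed $Z$ of positive likelihood, the weight of its best codeword is bounded below for large $i$. Its index $k$ is therefore bounded, and the regret bound at $Z$ passes to the limit. By Fatou's lemma the limiting lengths satisfy Kraft's inequality. Each limiting $q_k$ has mass at most one and can be increased to a distribution. This proves the first assertion of our main theorem.

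**Theorem III.1.** *There is an absolute constant $C$ with the following properties, for every family of distributions on a countable alphabet and every $n\ge1$.*

1. *The minimax regret of two stage codes satisfies $R_n\le R_n^{(2)}\le C(R_n+1)$.*
2. *If $pen$ is codelength valid, then $C(pen+1)$ is two stage valid.*

*Proof of the second assertion.* Inequality (1) implies $pen\ge0$. It also implies that the class $\Theta_j=\{pen<j\}$ has minimax regret at most $j$. Take the code of the first assertion for each nonempty $\Theta_j$, $j\ge1$, and add $j$ to its lengths. The union of these lists satisfies Kraft's inequality. For a given $\theta$, use $j=\lfloor pen(\theta)\rfloor+1$. ∎

A mixture is at least as large as each of its terms. This gives a conclusion for Bayes codes, in which even the dependence on $n$ disappears.

**Corollary III.1.** *For every class with $R_1<\infty$, there is a single countably supported prior $\pi$ on the distributions on $\mathcal X$ such that, for all $n$ and all $Z\in\mathcal X^n$,*
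$$\sup_\theta P_\theta(Z)\le e^{C(R_n+1)}\sum_q\pi(q)\,Q(Z).$$

*Proof.* For $j\ge1$, let $n_j=\sup\{n:R_n\le j\}$. We discard those $j$ with $R_1>j$.

If $n_j$ is finite, let $\pi_j=e^{-L}$ come from the code for sample size $n_j$. Summing over continuations shows that its mixture has regret at most $C(j+1)$ at every $n\le n_j$. If $n_j=\infty$, then (17) shows that the class has at most $e^j$ distinct members, and we let $\pi_j$ be uniform on them.

Normalize $\sum_je^{-j}\pi_j$ to a probability. At sample size $n$, use the term $j=\lfloor R_n\rfloor+1$. ∎

**Remark III.1.** The theorem also covers the conditional descriptions of [1], in which $Z_f$ is encoded after an initial sample $Z_{in}$ has been seen. Suppose that
$$S(Z_{in})=\sum_{Z_f}\sup_\theta P_\theta(Z_{in},Z_f)$$
is positive and finite. Then $pen(\theta\mid Z_{in})=\log\{S(Z_{in})/P_\theta(Z_{in})\}$ is codelength valid for $Z_f$. Hence $C(pen(\theta\mid Z_{in})+1)$ arises from a conditional two stage code.

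**Remark III.2.** Let $p_0$ be strictly positive. Suppose a random sample, possibly dependent, satisfies $\mathbb E\prod_ih(z_i)\le\langle p_0,h\rangle^n$ for all $h\ge0$. Taking $h=q/p_0$ in Corollary III.1 gives
$$\mathbb E\sup_\theta\frac{P_\theta(Z)}{P_0(Z)}\le e^{C(R_n+1)}.$$
This is a likelihood analogue of Talagrand's subgaussian comparison theorem [15], which indicates why majorizing measures enter the proof.

## IV. Limits of two stage validity

One family, of the kind used by Paninski [20], shows that neither qualification in Theorem III.1 can be dropped. On $\{1,\dots,d\}\times\{\pm1\}$ let
$$p_\theta(j,s)=\frac{1+s\theta_j}{2d},\qquad\theta\in[-\epsilon,\epsilon]^d .$$
Let $Y_j$ be the sum of the signs observed in group $j$. Then $\log(P_\theta/P_0)(Z)\le\epsilon\sum_j|Y_j|$. Changing one observation changes $\sum_j|Y_j|$ by at most $2$. The bounded differences inequality under $P_0$ gives
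$$R_n\le\epsilon d\,\mathbb E_0|Y_1|+n\epsilon^2/2. \tag{26}$$

Let $n=md$. For $\sigma\in\{\pm1\}^d$, let $Z_\sigma$ contain $m$ copies of each symbol $(j,\sigma_j)$. Then
$$\sup_\theta P_\theta(Z_\sigma)=(1+\epsilon)^n(2d)^{-n}. \tag{27}$$

First take $d\ge2$, $m=d^2$ and $\epsilon=1/m$. Since $\mathbb E_0|Y_1|\le\sqrt m$, inequality (26) gives $R_n\le2$. For each $\theta$, the average of $P_\theta(Z_\sigma)$ over $\sigma$ is
$$(2d)^{-n}\prod_j\frac{(1+\theta_j)^m+(1-\theta_j)^m}2\ \le\ (2d)^{-n}(1+\epsilon)^n\Big(\frac{1+e^{-2}}2\Big)^d .$$
The last factor is at most $e^{-d/2}$. By (27), every mixture of members of the model has regret at least $d/2$ at some $Z_\sigma$.

Next take $d=n\ge2$, $m=1$ and $\epsilon=0.01$. Group $1$ contains exactly one observation of each sign with probability $\frac14(1-\frac1n)^{n-1}\ge\frac1{4e}$. Its expected size is one, so $\mathbb E_0|Y_1|\le1-\frac1{2e}$. Then (26) gives $R_n\le0.00825\,n$.

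For any distribution $q$ on the alphabet, the average of $Q(Z_\sigma)$ over $\sigma$ is
$$\prod_j\frac{q(j,1)+q(j,-1)}2\le(2n)^{-n},$$
by the inequality of arithmetic and geometric means. By (27), every mixture of memoryless laws has regret at least $n\log1.01\ge0.0099\,n$ at some $Z_\sigma$. A two stage code is never shorter than the corresponding mixture code, so we have proved the following.

**Theorem IV.1.**

1. *For every $n=d^3$ with $d\ge2$, there is a convex class with $R_n\le2$ for which every two stage code with its list inside the class has worst case regret at least $n^{1/3}/2$.*
2. *For every $n\ge2$, there is a class with $R_n\le0.00825\,n$ and $R_n^{(2)}\ge0.0099\,n$.*

*Both lower bounds also hold for Bayes mixtures.*

**Remark IV.1.** By the first part, condition (2) with a list inside the model, as in [1], [2], can miss a valid penalty by an unbounded factor. By the second, the factor in Theorem III.1 is at least $1.2$, whatever additive constant is allowed. Our proof gives a large unspecified constant and no efficient construction of the list. The best constant remains open.
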